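# A Single Limiting Support Vector Machine for All Radial Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Keerthi and Lin showed that complete model selection with the Gaussian kernel makes the linear support vector machine (SVM) unnecessary. This paper asks whether one kernel can replace all radial kernels at all widths. Suppose that some unknown radial kernel separates the data with margin $M^{-1/2}$. We prove that the infinite-width limit of the hard margin Laplace SVM, which has no hyperparameter, makes $O((M\log l)^{5/2})$ leave-one-out errors on $l$ examples. The bound depends neither on the dimension nor on the range of scales in the data. The Gaussian kernel has no such property. In dimension $d$ it needs $M^{\Theta(d)}$ examples in the worst case, even with the best penalty and width. In particular, some problems take polynomially many examples in $d$ for the untuned Laplace machine and exponentially many for every Gaussian machine.

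## 1 Introduction

Let $(x_i,y_i)$, $i=1,\dots,l$, be training examples with $x_i\in R^d$ and $y_i=\pm1$. The SVM with kernel $K(x,x')=\phi(x)^T\phi(x')$ and penalty $C$ solves

$$\min_{w,b}\ \frac12\|w\|^2+C\sum_i\max\{0,\,1-y_i(w^T\phi(x_i)+b)\}.\tag{1.1}$$

Its dual is

$$\min_\alpha\ \frac12\sum_{i,j}\alpha_i\alpha_jy_iy_jK(x_i,x_j)-\sum_i\alpha_i\quad\text{subject to}\quad 0\le\alpha_i\le C,\ \ \sum_iy_i\alpha_i=0,\tag{1.2}$$

and it classifies by the sign of $f(x)=\sum_i\alpha_iy_iK(x_i,x)+b$. The choice $C=\infty$ gives the hard margin machine.

We call a kernel *radial* if

$$K(x,x')=\int_{[0,\infty)} e^{-t|x-x'|^2}\mu(dt)\tag{1.3}$$

for a probability measure $\mu$. These are exactly the continuous, normalized functions of distance that are positive semidefinite in every dimension (Schoenberg 1938). They include the Gaussian kernel $e^{-|x-x'|^2/(2\sigma^2)}$, the Laplace kernel $e^{-|x-x'|/\sigma}$, the Matérn and rational quadratic kernels, and all mixtures of these over any set of widths.

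Keerthi and Lin (2003) used limits in the $(C,\sigma)$ plane for two purposes: to shorten the search for hyperparameters, and to remove the linear kernel from the list of candidates. We pursue both purposes for the whole class (1.3). Suppose that some radial kernel separates the data with $\|w\|^2\le M$. An SVM that is given this kernel has expected error $O(M/l)$ (Vapnik and Chapelle 2000). For machines that are not given it, the results are as follows.

- As $\sigma\to\infty$, the hard margin Laplace SVM tends to a classifier with expected error $O((M\log l)^{5/2}/l)$. The constant is absolute.
- Whatever $C$ and $\sigma$ are chosen, the Gaussian SVM can need $M^{\Omega(d)}$ examples. The same holds for every method that outputs a combination of Gaussians of one width centered at the training inputs.
- As $\sigma\to\infty$, the hard margin Gaussian SVM needs at most $M^{O(d)}$ examples, so the lower bound has the right form.

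The Laplace limit is the SVM with the kernel $-|x-x'|$. This classifier is known. Fleuret and Sahbi (2003) showed that it is unaffected by a dilation of the whole data set, and Paccolat, Spigler, and Wyart (2021) studied it on model distributions. Invariance under one dilation says little when different parts of the data have different scales. The usual margin bound then grows with the ratio of the largest scale to the smallest, which $M$ does not control. Dimension-free guarantees over the class (1.3) are known for methods that optimize over the kernel (Ying and Campbell 2010). To our knowledge, none was known for an SVM with one fixed kernel.

Polynomial limits of Gaussian machines were studied by Lippert and Rifkin (2006) and Barthelmé et al. (2023). Tuned Gaussian machines attain nearly minimax rates on smoothness classes (Eberts and Steinwart 2013). Earlier arguments for rougher kernels concern approximation, optimization, conditioning and uncertainty estimates (Belkin 2018; Belkin, Ma, and Mandal 2018; Karvonen and Oates 2026). Our lower bound concerns the classification error after ideal tuning.

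We count $(x,y)$ as an error of $f$ if $yf(x)\le0$. A training example is a leave-one-out (loo) error if it is an error of the machine trained without it. For independent, identically distributed examples, the expected error after training on $l$ of them equals the expected fraction of loo errors among $l+1$.

Section 2 gives the results and the ideas behind them. Section 3 draws the consequences for model selection. The longer proofs are in the appendix.

## 2 Asymptotic Behaviors

The following assumption is in force throughout.

**Assumption 1** *The data are $M$-separable for some $M\ge1$. That is, there are a radial kernel $K=\phi^T\phi$ and a function $g=w^T\phi+b$ such that $\|w\|^2\le M$ and $yg(x)\ge1$ for every example $(x,y)$.*

A distribution is $M$-separable if it is concentrated on an $M$-separable set. Repeated examples do not affect a hard margin machine and are never loo errors, so we take the $x_i$ to be distinct. If only one label occurs, the classifier is that label. We therefore consider data in which both occur.

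We assume $l\ge2$ and put $L=10\log(l+1)$. The notation $A\lesssim B$ means $A\le cB$. Here and below, $c$ is a positive absolute constant that may change from line to line.

**Lemma 1** *There is a function $g=b+\sum_{a\in A}c_aK(a,\cdot)$ with $yg(x)\ge1$ for every example and*

$$|A|\le3M,\qquad\sum_a|c_a|\le3M,\qquad\Big\|\sum_ac_a\phi(a)\Big\|^2\le9M.$$

**Proof.** We use the perceptron argument (Novikoff 1962). Consider the vectors $v=\phi(x)-\phi(x')$ with $x$ positive and $x'$ negative. They satisfy $w^Tv\ge2$ and $\|v\|^2\le2$. Start from $w'=0$, and add such a $v$ to $w'$ as long as one has $w'^Tv<2$. After $T$ steps, $2T\le\sqrt M\|w'\|$ and $\|w'\|^2\le6T$. So the process stops with $T\le3M/2$. At that point the values of $w'^T\phi$ on the two classes are at least 2 apart, so a suitable $b$ exists. □

### Case 1. Laplace kernel and $\sigma\to\infty$

A *charge* $\nu$ is a family of real weights $\nu_i$ on finitely many distinct points $x_i$, with $\sum_i\nu_i=0$. Define

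$$\langle\nu,u\rangle=\sum_i\nu_iu(x_i),\qquad f_\nu(x)=-\frac12\sum_i\nu_i|x-x_i|,\qquad\mathcal E(\nu)=\langle\nu,f_\nu\rangle .$$

The quadratic form $\mathcal E$ is positive definite on charges (Micchelli 1986). Weights $1$ and $-1$ at $x$ and $x'$ have $\mathcal E=|x-x'|$, so the Cauchy–Schwarz inequality gives

$$|f_\nu(x)-f_\nu(x')|^2\le\mathcal E(\nu)\,|x-x'|.\tag{2.1}$$

The *distance SVM* minimizes $\frac12\mathcal E(\nu)-\sum_i\alpha_i$ over charges $\nu_i=y_i\alpha_i$ with $\alpha\ge0$. Its decision function $f=f_\nu+b$ satisfies the optimality conditions

$$y_if(x_i)\ge1,\qquad\alpha_i\,(y_if(x_i)-1)=0.\tag{2.2}$$

The next lemma is the Laplace counterpart of the linear limit of Keerthi and Lin.

**Lemma 2** *For each training set there is a $\tilde C$ such that, as $\sigma\to\infty$ with $\tilde C\sigma\le C\le\infty$, the decision function of the Laplace SVM converges pointwise to that of the distance SVM.*

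**Proof.** First take $C=\infty$. Substitute $\alpha=\sigma\tilde\alpha/2$ in (1.2) and divide by $\sigma/2$. By the equality constraint, the kernel can be replaced by $\frac\sigma2(e^{-|x-x'|/\sigma}-1)$, which tends to $-\frac12|x-x'|$. The limiting form is positive definite on charges, so the minimizers $\tilde\alpha$ converge. A support vector of the limit is a support vector for large $\sigma$, so $b$ converges too. Since $\tilde\alpha$ is bounded, the constraints $\alpha_i\le C$ are inactive if $\tilde C$ is large. □

Our main result is the following.

**Theorem 3** *On every $M$-separable training set of size $l$, in every dimension, the distance SVM makes at most $c(M\log l)^{5/2}$ loo errors. Consequently, for every $M$-separable distribution its expected error is at most*

$$\frac{c\,(M\log l)^{5/2}}{l}.$$

By Lemma 2, the same loo bound holds for the Laplace SVM once $\sigma$ and $C/\sigma$ are large enough.

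The proof is in Appendix A.3. Its difficulty is that the norm of the solution is dominated by the finest scale in the data, and says almost nothing about the other scales. Two lemmas get around this.

For a finite set $S$ and a function $g$, let $\nu^S[g]$ minimize $\frac12\mathcal E(\nu)-\langle\nu,g\rangle$ over charges on $S$. Equivalently, $f_\nu$ plus a constant interpolates $g$ on $S$. The map $g\mapsto\nu^S[g]$ is linear and vanishes on constants. It is zero if $|S|\le1$. The first lemma expresses the SVM as an average of interpolants of any separating function.

**Lemma 4** *Let $\nu$ be the charge of the distance SVM trained on a set $X$, and let $y_ig(x_i)\ge1$ on $X$. Then $\nu$ is a convex combination of the charges $\nu^S[g]$, $S\subseteq X$.*

**Proof.** We follow a solution path, as Hastie et al. (2004) do for the parameter $C$. Put $s_i=y_ig(x_i)-1\ge0$. For $0\le\tau\le1$, let $\nu(\tau)$ minimize

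$$\frac12\mathcal E(\nu)-\sum_i\nu_i\big(\tau g(x_i)-y_is_i\big)$$

over charges with all $y_i\nu_i\ge0$. Then $\nu(0)=0$, and $\nu(1)$ is the SVM solution. By strong convexity, $\nu(\tau)$ is Lipschitz in $\tau$.

Let $I_S$ be the set of $\tau$ for which $\nu(\tau)$ has support $S$. For $\tau\in I_S$ the sign constraints on $S$ are inactive, so $\nu(\tau)=\tau\nu^S[g]-\nu^S[ys]$. Hence $\nu'(\tau)=\nu^S[g]$ almost everywhere on $I_S$. Integration gives $\nu(1)=\sum_S|I_S|\,\nu^S[g]$. □

By Lemma 1 and (1.3), $g$ can be built from the bumps

$$G_{t,a}(x)=e^{-t|x-a|^2}.$$

Lemma 4 lets us treat these one at a time. The second lemma bounds the effect of one bump, uniformly in its width.

**Lemma 5** *Let $|S|\le l$, $t\ge0$ and $\nu=\nu^S[G_{t,a}]$. Let $\delta_i$ be the distance from $x_i$ to the other points of $S\cup\{a\}$. Then*

$$\sum_{x_i\in S\setminus\{a\}}\nu_i^2\,|x_i-a|\,\delta_i\lesssim L^2 .$$

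The proof, in Appendix A.2, rests on an identity for the positive semidefinite kernel $B(x,x')=\frac12(|x|+|x'|-|x-x'|)$:

$$(|x|+|x'|)\,B(x,x')=B(x,x')^2+\frac12\big(|x||x'|+x^Tx'\big).\tag{2.3}$$

Both terms on the right are positive semidefinite in every dimension. So the interpolation equations can be weighted by the distance from the bump without losing positivity. The idea of weighting by the fundamental solution comes from the theory of elliptic equations (Maz'ya 2002).

### Case 2. Gaussian kernel with arbitrary $C$ and $\sigma$

**Theorem 6** *Let $d\ge2$ and $m\ge2$ be integers. There is a distribution on $R^d\times\{\pm1\}$ that is $M$-separable with $M\le cd^4m^{10}$ and has the following property. If $l\le m^{(d-1)/2}/10$, then with probability at least $0.99$ over the training set, every function*

$$f(x)=b+\sum_{i=1}^l\beta_i\,e^{-|x-x_i|^2/(2\sigma^2)},\qquad\sigma>0,\quad b,\beta_i\in R,\tag{2.4}$$

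*has error at least $1/5$. The two classes are at distance at least 1, and the diameter of the support is polynomial in $d$ and $m$.*

The proof is in Appendix A.4. The distribution has a fine part, a row of discs with alternating labels, and a coarse part, two large parallel discs. If $\sigma$ is large, $f$ cannot change sign often enough along the row. If $\sigma$ is small, a single term of (2.4) dominates at most coarse points, and the same term dominates on both large discs.

### Case 3. Gaussian kernel, $C=\infty$ and $\sigma\to\infty$

**Theorem 7** *For every $M$-separable distribution with bounded support in $R^d$ and all sufficiently large $\sigma$, the hard margin Gaussian SVM has expected error at most $(cM)^{3d}(\log l)/l$.*

The proof is in Appendix A.5. It shows that every $M$-separable set is separated by a polynomial of degree $O(M^3)$, whatever its dimension and scales.

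## 3 A Method of Model Selection

For separable data, Theorem 3 justifies a procedure with no search:

1. Compute the distances $|x_i-x_j|$.
2. Solve (1.2) once, with $K(x,x')=-\frac12|x-x'|$ and $C=\infty$.

Table 3.1 compares this procedure with the alternatives.

| Machine | What must be selected | Number of examples |
|---|---|---|
| SVM given the separating kernel | the measure $\mu$ in (1.3) | $O(M)$ |
| Distance SVM | nothing | $O((M\log M)^{5/2})$ |
| Best Gaussian SVM | $C$ and $\sigma$ | $M^{\Theta(d)}$ |

Table 3.1: Worst-case sample size for expected error $1/10$ on $M$-separable distributions with bounded support, for $d\ge2$ and $M\ge cd^5$.

Taking $m=2$ in Theorem 6 gives an exponential separation. The distance SVM learns that distribution from $O(d^{10}\log^{5/2}d)$ examples, while every Gaussian SVM needs more than $2^{(d-1)/2}/10$. Thus, up to a polynomial change in sample size, the Laplace kernel learns everything that any radial kernel separates with a margin. Complete model selection with the Gaussian kernel does not.

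Theorem 3 does not treat noisy labels, for which a finite $C$ would have to be selected. We also do not know the smallest exponent that can replace $5/2$.

## A Appendix

### A.1 Three useful lemmas

In this subsection $X$ is a set of at least two and at most $n=l+1$ points, $\nu$ is a charge on $X$, and $\mathcal E=\mathcal E(\nu)$. Let $\phi_t$ be the feature map of $e^{-t|x-x'|^2}$, and put $E_t=\|\sum_i\nu_i\phi_t(x_i)\|^2$. The formula

$$r=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-tr^2})\,t^{-3/2}dt\tag{A.1}$$

gives

$$\mathcal E=\frac1{4\sqrt\pi}\int_0^\infty E_t\,t^{-3/2}dt.\tag{A.2}$$

**Lemma 8** *Let $u$ be a complex function on $X$ with $|u|\le\epsilon$ and $|u(x)-u(x')|\le\epsilon|x-x'|/R$. Then $|\langle\nu,u\rangle|^2\le4n^3\epsilon^2\mathcal E/R$.*

**Proof.** Let $\theta$ be a standard Gaussian vector. Number the points so that $p_i=\theta^Tx_i$ increases. Put $\Delta_j=p_{j+1}-p_j$ and $F_j=\sum_{i\le j}\nu_i$. Then

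$$\sum_jF_j^2\Delta_j=-\frac12\sum_{i,j}\nu_i\nu_j|p_i-p_j|,$$

and the expectation of this quantity is $\sqrt{2/\pi}\,\mathcal E$.

By a union bound, with probability at least $1/2$ all pairs satisfy $|p_i-p_j|\ge|x_i-x_j|/n^2$. So some $\theta$ has this property and also $\sum_jF_j^2\Delta_j\le2\mathcal E$. For that $\theta$,

$$|u(x_j)-u(x_{j+1})|^2\le2\epsilon^2|x_j-x_{j+1}|/R\le2\epsilon^2n^2\Delta_j/R.$$

Now apply Cauchy–Schwarz to $\langle\nu,u\rangle=\sum_jF_j\,(u(x_j)-u(x_{j+1}))$. □

We use this lemma to discard Gaussian tails. If $tR^2\ge L$, then $u(x)=\exp(-t\max\{|x-a|,R\}^2)$ satisfies its hypotheses with $\epsilon=2Le^{-L}$. Since $L=10\log n$, for this $u$ we get

$$\langle\nu,u\rangle^2\le\frac{\mathcal E}{nR}.\tag{A.3}$$

The next lemma is related to the eigenvalue bound of Ball (1992). It uses each point's own separation, and its constant does not depend on the dimension.

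**Lemma 9** *If $r_i$ is the distance from $x_i$ to the other points of $X$, then $\sum_i\nu_i^2r_i\lesssim\sqrt L\,\mathcal E$.*

**Proof.** Fix $t$ and let $I_t=\{i:tr_i^2\ge L\}$. For $i\in I_t$, take $u$ as in (A.3) with $a=x_i$ and $R=r_i$. Then

$$\langle\nu,G_{t,x_i}\rangle=(1-e^{-tr_i^2})\nu_i+\langle\nu,u\rangle,$$

so $\nu_i^2\lesssim\langle\nu,G_{t,x_i}\rangle^2+\mathcal E/(nr_i)$.

The Gram matrix of $\{\phi_t(x_i):i\in I_t\}$ has norm at most $1+ne^{-L}\le2$. Hence $\sum_{i\in I_t}\langle\nu,G_{t,x_i}\rangle^2\le2E_t$, and

$$\sum_{i\in I_t}\nu_i^2\lesssim E_t+\sum_{i\in I_t}\frac{\mathcal E}{nr_i}.$$

Integrate against $t^{-3/2}dt$. The set $\{t:i\in I_t\}$ has measure $2r_i/\sqrt L$, so (A.2) finishes the proof. □

**Lemma 10** *For $t>0$, the function $H(t)=\langle\nu,G_{t,0}\rangle$ satisfies*

$$|H(t)|\lesssim t^{1/4}L^{1/2}\mathcal E^{1/2},\qquad|H'(t)|\lesssim t^{-3/4}L^{3/2}\mathcal E^{1/2}.$$

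**Proof.** Dilating $X$ by $\sqrt t$ multiplies $\mathcal E$ by $\sqrt t$, so it is enough to prove the bounds at $t=1$.

For complex $t$ with $|t-1|\le1/2$, the function $G_{t,0}$ is bounded by 1 and is 2-Lipschitz. By Lemma 8, $|H|\lesssim n^{3/2}\mathcal E^{1/2}$ on this disc. Let $p$ be the Taylor polynomial of $H$ at 1 of degree $\lceil L\rceil$. Cauchy's estimates give

$$|H-p|\lesssim2^{-L}n^{3/2}\mathcal E^{1/2}\le\mathcal E^{1/2}\quad\text{on }[3/4,5/4].$$

For real $t$ we have $H(t)^2\le E_t$. So (A.2) gives $\int_{3/4}^{5/4}p^2\lesssim\mathcal E$.

Expand $p$ in the orthonormal Legendre polynomials of this interval. At the midpoint, the one of degree $j$ has value $O(1)$ and derivative $O(j)$. Since $H(1)=p(1)$ and $H'(1)=p'(1)$, Cauchy–Schwarz gives both bounds. □

### A.2 Proof of Lemma 5

If $t=0$ or $|S|\le1$, then $\nu=0$. Otherwise we may take $a=0$ and $t=1$. Indeed, a dilation by $\lambda$ divides $\nu$ by $\lambda$ and leaves the sum in the lemma unchanged.

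Write $G=G_{1,0}$ and $\mathcal E=\mathcal E(\nu)$. Let $f$, equal to $f_\nu$ plus a constant, be the interpolant of $G$ on $S$. We first need three estimates.

We have $\mathcal E=\langle\nu,G\rangle=H(1)$, so Lemma 10 gives

$$\mathcal E\lesssim L.\tag{A.4}$$

Let $R$ be the distance from 0 to $S$. If $R^2\ge L$, then $G$ agrees on $S$ with the function $u$ of (A.3). In that case $\mathcal E^2\le\mathcal E/R$, so $\mathcal ER\le1$. If $R^2<L$, then $\mathcal ER\lesssim L^{3/2}$ by (A.4). By (2.1), $|f(0)|\le1+\sqrt{\mathcal ER}$. So in both cases

$$f(0)^2\lesssim L^{3/2}.\tag{A.5}$$

By (A.1),

$$\sum_i\nu_i|x_i|G(x_i)=\frac1{2\sqrt\pi}\int_0^\infty\big(H(1)-H(1+t)\big)\,t^{-3/2}dt.$$

Use the bound of Lemma 10 on $H'$ for $t\le1/L$, and its bound on $H$ for $t>1/L$. Each range contributes $O(L\mathcal E^{1/2})$. Therefore

$$\Big|\sum_i\nu_i|x_i|G(x_i)\Big|\lesssim L^{3/2}.\tag{A.6}$$

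Now put $B_{ij}=B(x_i,x_j)$. Since the weights sum to zero, the interpolation equations read

$$G(x_i)-f(0)=\sum_jB_{ij}\nu_j.$$

Multiply by $2\nu_i|x_i|$, sum over $i$, symmetrize, and apply (2.3). With $s=\sum_i\nu_i|x_i|$, the result is

$$2\sum_i\nu_i|x_i|G(x_i)-2f(0)s=\sum_{i,j}\nu_i\nu_jB_{ij}^2+\frac12s^2+\frac12\Big|\sum_i\nu_ix_i\Big|^2.$$

As $-2f(0)s-\frac12s^2\le2f(0)^2$, the estimates (A.5) and (A.6) give

$$\sum_{i,j}\nu_i\nu_jB_{ij}^2\lesssim L^{3/2}.\tag{A.7}$$

It remains to bound this form from below. A point at the origin contributes nothing to it, so we index $B$ by $S\setminus\{0\}$. Given any real vector $v$ on this set, place the weight $-\sum_iv_i$ at the origin. The resulting charge has $\mathcal E=v^TBv$. By Lemma 9 applied to $S\cup\{0\}$, the matrix

$$B-cL^{-1/2}\operatorname{diag}(\delta_i)$$

is positive semidefinite. By Schur's product theorem, so is its entrywise product with $B$. Since $B_{ii}=|x_i|$,

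$$\sum_{i,j}\nu_i\nu_jB_{ij}^2\ge cL^{-1/2}\sum_i\nu_i^2|x_i|\delta_i.$$

Together with (A.7), this proves the lemma. □

### A.3 Proof of Theorem 3

Let $f=f_\nu+b$ be the distance SVM, and let $X$ be its set of support vectors. We identify points with their indices. Deleting examples outside $X$ does not change the solution, so all loo errors lie in $X$. Take $g$, $A$ and $c_a$ from Lemma 1.

For each $a\in A$ and each label, choose a support vector of that label nearest to $a$. Let $X_0$ be the set of chosen points, so that $|X_0|\le6M$.

For $i\in X\setminus X_0$, let $r_i$ be the distance to the nearest other support vector. Let $\rho_i$ be the distance to the nearest other support vector with the same label. By the choice of $X_0$,

$$r_i\le\rho_i\le2|x_i-a|\qquad\text{for all }a\in A.\tag{A.8}$$

**Step 1. A scale-free bound on the multipliers.** Apply Lemma 4 to $X$. By linearity,

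$$\nu=\sum_{S\subseteq X}p_S\sum_{a\in A}c_a\int\nu^S[G_{t,a}]\,\mu(dt),\qquad p_S\ge0,\quad\sum_Sp_S=1.$$

Consider the seminorm $\big(\sum_{i\in X\setminus X_0}\nu_i^2\rho_ir_i\big)^{1/2}$. For $i\in S\setminus X_0$, (A.8) gives $|x_i-a|\ge\rho_i/2$ and $\delta_i\ge r_i/2$. So by Lemma 5, every $\nu^S[G_{t,a}]$ has seminorm $O(L)$. The triangle inequality yields

$$\sum_{i\in X\setminus X_0}\alpha_i^2\rho_ir_i\lesssim M^2L^2.\tag{A.9}$$

**Step 2. A loo error $i\in X\setminus X_0$ has $\alpha_i\rho_i\ge1$.** This is a local variant of the span bound of Vapnik and Chapelle (2000). Let $f'$, $\nu'$ and $\alpha'$ be the solution without example $i$, and put $\alpha_i'=0$. For $j\ne i$, (2.2) gives

$$(\nu_j-\nu_j')(f-f')(x_j)=-\alpha_j\big(y_jf'(x_j)-1\big)-\alpha_j'\big(y_jf(x_j)-1\big)\le0.$$

Put $\Delta=y_i(f-f')(x_i)$, which is at least 1. Summing over all examples gives $\mathcal E(\nu-\nu')\le\alpha_i\Delta$.

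Let $x_j$ be a support vector with label $y_i$ at distance $\rho_i$ from $x_i$. Then $y_i(f-f')(x_j)=1-y_jf'(x_j)\le0$. So by (2.1),

$$\Delta^2\le\mathcal E(\nu-\nu')\,\rho_i\le\alpha_i\rho_i\Delta,$$

and hence $\alpha_i\rho_i\ge\Delta\ge1$.

Put $\lambda=(72ML)^{-1/2}$, which is less than $1/4$. Each loo error outside $X_0$ contributes at least $r_i/\rho_i$ to (A.9). So the number of such errors with $r_i>\lambda\rho_i$ is

$$O(M^2L^2/\lambda)=O((ML)^{5/2}).$$

**Step 3. At most $72M$ points of $X\setminus X_0$ have $r_i\le\lambda\rho_i$.** Let $I$ be the set of such points with one given label. For $i\in I$, a nearest other support vector $x_i'$ has the opposite label. Put

$$w_t=\sum_ac_a\phi_t(a),\qquad v_{i,t}=\phi_t(x_i)-\phi_t(x_i').$$

By Lemma 1,

$$\int\|w_t\|^2\mu(dt)\le9M,\qquad\Big|\int w_t^Tv_{i,t}\,\mu(dt)\Big|=|g(x_i)-g(x_i')|\ge2.$$

If $t\rho_i^2\le4L$, then $\|v_{i,t}\|^2\le2tr_i^2\le8L\lambda^2$. These values of $t$ contribute at most $3\sqrt M\sqrt{8L}\,\lambda=1$ to the second integral. The other values therefore contribute at least 1, and Cauchy–Schwarz gives

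$$\int_{t\rho_i^2>4L}(w_t^Tv_{i,t})^2\,\mu(dt)\ge1.\tag{A.10}$$

Fix $t$, and take distinct $i,j\in I$ with $t\rho_i^2>4L$ and $t\rho_j^2>4L$. Since $|x_i-x_j|\ge\max\{\rho_i,\rho_j\}$, the pairs $\{x_i,x_i'\}$ and $\{x_j,x_j'\}$ are at distance at least $\frac12\max\{\rho_i,\rho_j\}$. Hence $|v_{i,t}^Tv_{j,t}|\le2e^{-L}$. The Gram matrix of these vectors thus has norm at most $2+2le^{-L}\le4$. Summing (A.10) over $I$ gives

$$|I|\le4\int\|w_t\|^2\mu(dt)\le36M.$$

In total there are at most $6M+72M+O((ML)^{5/2})$ loo errors. The bound on the expected error follows by applying this to $l+1$ examples. □

### A.4 Proof of Theorem 6

**The distribution.** Set

$$k=2dm^3,\qquad N=1000k,\qquad\sigma_0=(4N)^5,\qquad h=dm\sigma_0^2,$$

$$\eta=\frac1{280dm},\qquad\delta=\frac\eta{8Nm},\qquad\Lambda=\frac h\delta.$$

All of these numbers and their reciprocals are bounded by polynomials in $d$ and $m$. The hypothesis on $l$ gives $\log(2l)\le dm/2$.

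Write $x=(u,\zeta)\in R\times R^{d-1}$. Let $z$ be uniform on the unit ball $U$ of $R^{d-1}$. An example is of one of two equally likely kinds.

- A *fine* example is $x=(4j,z)$ with label $(-1)^j$, where $j$ is uniform on $\{1,\dots,N\}$.
- A *coarse* example is $x=(yh,\Lambda z)$ with a uniformly random label $y$.

To check separability, consider

$$g_1(x)=\sum_{j=1}^N(-1)^je^{-|x-(4j,0)|^2/2},\qquad g_2(x)=\frac uh\,e^{-|x|^2/(2\Lambda^2)}.$$

On fine examples, $yg_1\ge0.6$ and $|g_2|\le0.1$. On coarse examples, $yg_2\ge0.6$ and $|g_1|\le0.1$. So $2y(g_1+g_2)\ge1$ on all examples.

For the Gaussian kernel of width 1, $g_1$ has squared norm at most $2N$. For width $\Lambda$, $g_2$ has squared norm $\delta^{-2}$, by (A.13) below. Taking the average of these two kernels, Assumption 1 holds with $M=8(2N+\delta^{-2})\lesssim d^4m^{10}$.

Let $z_i$ be the value of $z$ that generated $x_i=(u_i,\zeta_i)$. With probability at least $1-l^2m^{-(d-1)}\ge0.99$,

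$$\text{the points }0,z_1,\dots,z_l\text{ are at mutual distance at least }1/m.\tag{A.11}$$

We assume (A.11) and fix $f$ of the form (2.4).

**Widths $\sigma\ge\sigma_0$.** Put $\epsilon=\sigma^{-2}\le(4N)^{-10}$. We claim that, for at least $19/20$ of all $z\in U$, the function $u\mapsto f(u,z)$ is constant or has at most $8k+5$ zeros in $[4,4N]$.

The claim suffices. Split the $N$ fine points on such a line into $N/2$ consecutive pairs. A pair without an error has a zero of $f$ between its points. So at least $N/2-8k-5\ge0.49N$ of the points are errors, and the total error is at least $\frac12\cdot\frac{19}{20}\cdot0.49>\frac15$.

To prove the claim, we first eliminate $b$ and the coarse terms. Up to a positive factor, $\partial_uf$ equals

$$F(u,z)=\sum_i\beta_i'\,(u_i-u)\,e^{\epsilon(uu_i+z^T\zeta_i)},\qquad\beta_i'=\beta_ie^{-\epsilon|x_i|^2/2}.$$

If all fine coefficients vanish, $F$ is a combination of $e^{\pm\epsilon hu}$ and $ue^{\pm\epsilon hu}$. It is then identically zero in $u$ or has at most three zeros, and the claim holds.

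Otherwise apply $q(\partial_u)$ to $F$, where $q(s)=(s^2-\epsilon^2h^2)^2$. This annihilates the coarse terms. In a fine term it replaces $u_i-u$ by $q(\epsilon u_i)(v_i-u)$, where

$$v_i=u_i-\frac{q'(\epsilon u_i)}{q(\epsilon u_i)}>u_i\ge4.$$

After multiplication by a constant and renumbering, the result is

$$\Psi(u,z)=\sum_{i\text{ fine}}c_i\,(1-u/v_i)\,e^{\epsilon(uu_i+z^Tz_i)},\qquad c_1=1,\quad|c_i|\le1.$$

By Rolle's theorem, each of the five first-order operators used removes at most one zero. So it is enough to show that $\Psi(\cdot,z)$ has at most $8k$ zeros in $[4,4N]$.

We next bound $|\Psi(0,z)|$ from below. The polynomial $p(v)=(1-|v-z_1|^2/4)^k$ equals 1 at $z_1$. By (A.11), it lies in $[0,1/(2l)]$ at every other $z_i$. Thus $|\sum_ic_ip(z_i)|\ge1/2$. The absolute values of the coefficients of $p$ sum to at most $d^k$. So some multi-index $\kappa$ with $|\kappa|\le2k$ satisfies

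$$\Big|\sum_ic_iz_i^\kappa\Big|\ge\frac1{2d^k}.$$

We use two classical inequalities for a real polynomial $T$ of degree at most $j$ on $U$.

- $\max_U|\nabla T|\le j^2\max_U|T|$ (Kellogg 1928).
- If $E\subseteq U$ has relative volume at least $\theta$, then $\max_U|T|\le(4d/\theta)^j\sup_E|T|$ (Brudnyi and Ganzburg 1973).

Let $T$ be the Taylor polynomial of degree $4k$ of $\Psi(0,\cdot)$ at 0. Since $\partial^\kappa T(0)=\epsilon^{|\kappa|}\sum_ic_iz_i^\kappa$, the first inequality gives

$$\max_U|T|\ge\frac{\epsilon^{2k}}{2d^k(4k)^{4k}}.$$

Since $\epsilon^{-1}>4d(320kd)^4$, the second inequality then shows that $|T|\ge2\epsilon^{3k}$ on at least $19/20$ of $U$. The Taylor remainder is at most $le\,\epsilon^{4k+1}\le\epsilon^{3k}$. So $|\Psi(0,z)|\ge\epsilon^{3k}$ for these $z$.

For complex $u$ with $|u|\le R=1/(4N\epsilon)$, we have $|\Psi(u,z)|\le le^2(1+R)\le\epsilon^{-k}$. Also $R/(4N)\ge\epsilon^{-1/2}$. By Jensen's formula, the number of zeros in $|u|\le4N$ is at most

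$$\frac{\log\epsilon^{-4k}}{\log\epsilon^{-1/2}}=8k.$$

This proves the claim.

**Widths $\sigma\le\sigma_0$.** We show that $f(h,\Lambda z)$ and $f(-h,\Lambda z)$ have the same sign for at least $19/20$ of all $z\in U$. The error is then at least $\frac12\cdot\frac{19}{20}\cdot\frac12>\frac15$.

Discard the terms with $\beta_i=0$. If none is left, $f$ is constant and we are done. At the point $(\pm h,\Lambda z)$, the absolute value of term $i$ is

$$\exp\Big(\frac{W_i(z)\pm2hu_i}{2\sigma^2}\Big),\qquad W_i(z)=\omega_i-|\Lambda z-\zeta_i|^2,$$

for a constant $\omega_i$. The differences $W_i-W_j$ are affine. So the cells

$$V_i=\{z\in U:W_i(z)\ge W_j(z)\text{ for all }j\}$$

are convex. We keep those with nonempty interior.

By (A.11), $|\zeta_i-\zeta_j|\ge1/m$ for two fine centers, and $|\zeta_i-\zeta_j|\ge\Lambda/(2m)$ for every other pair. In all cases,

$$|u_i-u_j|\le4Nm\,|\zeta_i-\zeta_j|.\tag{A.12}$$

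We first bound the total surface area of the cells. For $d=2$, area means the number of points. Apply the divergence theorem to the constant field $\zeta_i$ on $V_i$, and add over $i$. This gives

$$\sum_{i<j}|\zeta_i-\zeta_j|\operatorname{area}(V_i\cap V_j)\le\max_i|\zeta_i|\cdot\operatorname{area}(\partial U).$$

So the faces involving a coarse center have total area at most $2m\operatorname{area}(\partial U)$. The other faces lie in faces of the diagram formed by the fine centers alone. The same inequality for that diagram bounds their area by $m\operatorname{area}(\partial U)$. Hence

$$\sum_i\operatorname{area}(\partial V_i)\le(1+6m)\operatorname{area}(\partial U)\le7md\operatorname{vol}(U).$$

Call $z\in V_i$ *bad* if it is within $\eta$ of $\partial V_i$, or if $b\ne0$ and

$$\big|W_i(z)-2\sigma^2\log|b|\big|\le3h^2.$$

In a convex body, the points within $\eta$ of the boundary have volume at most $\eta$ times the surface area. This bounds the bad points of the first kind by $\eta\operatorname{area}(\partial V_i)$.

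The bad points of the second kind lie in a spherical shell of thickness at most $\sqrt6\,\delta<\eta$. They are therefore within $\eta$ of the boundary of the intersection of $V_i$ with a ball. That intersection is a convex subset of $V_i$, so its surface area is at most that of $V_i$. In total, the bad set has relative volume at most $14md\eta=1/20$.

Let $z\in V_i$ be a point that is not bad. For $j\ne i$,

$$W_i(z)-W_j(z)\ge2\Lambda\eta|\zeta_i-\zeta_j|.$$

By (A.12), $2h|u_i-u_j|\le\Lambda\eta|\zeta_i-\zeta_j|$. Moreover,

$$\Lambda\eta|\zeta_i-\zeta_j|\ge\Lambda\eta/m\ge h\ge2\sigma^2\log(2l).$$

So at both points $(\pm h,\Lambda z)$, term $i$ is at least $2l$ times as large in absolute value as every other Gaussian term.

Finally, $|2hu_i|\le2h^2$ and $h^2\ge2\sigma^2\log(2l)$. So either term $i$ is at least $2l|b|$ in absolute value at both points, or it is at most $|b|/(2l)$ at both. In either case, the same summand of (2.4) determines the sign of $f$ at both points. □

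### A.5 Proof of Theorem 7

The proof of Lemma 1 also applies to infinite sets. Take $g$ from that lemma for a set that carries the distribution, and put $J=\lceil18M\rceil$.

The function $e^{-ts}$ is monotone in $t$ with values in $[0,1]$. So replacing $\mu$ by the uniform measure on its quantiles $t_j$ of order $(j-\frac12)/J$, $j=1,\dots,J$, changes $K$ by at most $1/J$. Also, for $s\ge0$,

$$0\le(1+s/J)^{-J}-e^{-s}\le\frac{s^2}{2J}(1+s/J)^{-J}\le\frac2J.$$

Therefore replacing each $K(a,x)$ by $J^{-1}\sum_j(1+t_j|x-a|^2/J)^{-J}$ changes $g$ by at most $9M/J\le1/2$. Multiply the resulting function by the product of all the denominators, which is at least 1. This gives a polynomial $p$ with $yp(x)\ge1/2$ almost surely, of degree $k\le6MJ^2\lesssim M^3$.

For the Gaussian kernel of width $\sigma$, the functions

$$e^{-|x|^2/(2\sigma^2)}\,\frac{x^\kappa}{\sigma^{|\kappa|}\sqrt{\kappa!}}\tag{A.13}$$

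form an orthonormal basis of the associated function space (Steinwart, Hush, and Scovel 2006). For large $\sigma$, the function $4e^{-|x|^2/(2\sigma^2)}p(x)$ satisfies all the margin constraints and has norm $O(\sigma^k)$. So the SVM solution $f$ also has $\|w\|=O(\sigma^k)$.

By Cauchy–Schwarz, the terms of $f$ with $|\kappa|>k$ contribute $O(1/\sigma)$ on the bounded support, uniformly over training sets. So for large $\sigma$, $f$ is within $1/4$ on the support of a function $\tilde f$ in a fixed linear space of dimension at most $D=(k+1)^d+1$.

The set $\{(x,y):y\tilde f(x)\le1/2\}$ contains every error of $f$ in the support and no training example. Sets of this form have VC dimension at most $D+1$. The Vapnik–Chervonenkis bound for consistent hypotheses (Vapnik 1998) shows that the expected probability of this set is $O(D(\log l)/l)$. Since $D\le(cM)^{3d}$, the theorem follows. □
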